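# The cost of the coarse scales in two-level compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a fixed vector, with $M_1$ arbitrary coarse coefficients and $s_2$ nonzero fine coefficients, from the first $N_1$ rows of an $N\times N$ isometry and $m$ of its other rows drawn at random. The theorem of Adcock, Hansen, Poon and Roman requires the norm $\beta$ of the block coupling the coarse coefficients to the subsampled rows to be $O(M_1^{-1/2})$. We remove this requirement. For every $\beta$, $l^1$ minimization succeeds with effective sparsity $s_2+\beta^2M_1$ and one logarithmic factor. For $\beta<1$, a different polynomial-time decoder succeeds with effective sparsity $s_2/(1-\beta^2)$, however large $M_1$ is. Over a stated range of parameters, both bounds are optimal in the worst case up to constants, the first for $l^1$ minimization and the second among all decoders. We also give isometries for which the new decoder needs $O(\log N)$ random samples, while $l^1$ minimization with any weights fixed in advance and positive on the fine scales needs at least order $\sqrt N$.**

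## I. Introduction

This paper asks what a dense block of coarse coefficients costs in compressed sensing. The setting is that of Adcock, Hansen, Poon and Roman [1]. The coherent rows of an isometry are all measured, and the remaining rows are subsampled at random. The main theorem of [1] shows that, up to logarithms, the random samples need only pay for the sparse fine coefficients.

That theorem assumes that the coarse coefficients are almost invisible to the subsampled rows. For Fourier samples of Haar coefficients, this can force order $M_1^2$ deterministic samples for $M_1$ coarse coefficients. Later guarantees [2]–[6] dispense with the assumption, but charge the coarse block to the random samples.

We show that the true cost depends on the decoder. Let $\beta$ be the norm of the coupling between the coarse coefficients and the subsampled rows.

(i) For $l^1$ minimization, the coarse block costs at most as much as $\beta^2M_1$ additional fine coefficients. There are isometries for which it costs this much.

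(ii) For a suitable polynomial-time decoder and $\beta<1$, the size of the coarse block is irrelevant. The only cost is a factor $(1-\beta^2)^{-1}$, which no decoder can avoid in general.

(iii) The gap cannot be closed by weighting the $l^1$ norm in advance, even if the coarse coefficients receive weight zero.

As in [1], the guarantees concern a fixed signal. Its fine support, signs and magnitudes are arbitrary.

## II. Background

### A. Two-level sampling

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The restriction of $v$ to a set $T$ is $v_T=P_Tv$. The coherence of a matrix is $\mu(A)=\max_{i,j}|A_{ij}|^2$. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ are universal.

Let $U\in\mathbb C^{N\times N}$ be an isometry, let $1\le M_1,N_1<N$, and put
$$n=N-N_1,\qquad d=N-M_1 .$$
Split vectors as $x=(x_1,x_2)\in\mathbb C^{M_1}\times\mathbb C^d$. For $1\le s_2\le d$, the vector $x$ is *$(\mathbf s,\mathbf M)$-sparse*, with $\mathbf s=(M_1,s_2)$ and $\mathbf M=(M_1,N)$, if $x_2$ has at most $s_2$ nonzero entries. Let $\sigma(x)$ be the Euclidean distance from $x$ to the set of such vectors.

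The last $n$ rows of $U$, indexed by $[n]$, form a matrix $V=(V_1\ V_2)$, where $V_1$ has $M_1$ columns. Set
$$\beta=\|V_1\|,\qquad \mu=\mu(V),\qquad \mu'=\mu(V_2)\le\mu .$$
In the notation of [1], $\beta=\|P_{N_1}^\perp UP_{M_1}\|$ and $\mu=\mu_{N_1}$.

The sampling set $\Omega$ consists of the first $N_1$ rows of $U$ and a uniformly random set $\Omega_2\subseteq[n]$ of $m\le n$ rows of $V$. The usual decoder is
$$\min_{\xi\in\mathbb C^N}\|\xi\|_1\quad\text{subject to}\quad P_\Omega U\xi=P_\Omega Ux. \tag{1}$$
Since $U$ is unitary,
$$VV^*=I,\qquad \ker P_\Omega U=\{V^*z: z_{\Omega_2}=0\}. \tag{2}$$

### B. The balancing condition

The main theorem of [1] assumes the balancing condition
$$\beta\sqrt{M_1}\le\min\{2/5,\ s_2\sqrt\mu\}. \tag{3}$$
It states that (1) recovers a fixed $(\mathbf s,\mathbf M)$-sparse vector with probability exceeding $1-\epsilon$ if
$$m\gtrsim n\cdot\mu\cdot s_2\cdot\big(1+\log((M_1+s_2)/\epsilon)\big)\cdot\log N. \tag{4}$$

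The multilevel theorem of [2], and the uniform guarantees of Li and Adcock [3] and of Adcock, Antun and Hansen [4], do not assume (3). In the present setting they require at least
$$m\gtrsim n\cdot\big(\mu(V_1)M_1+\mu's_2\big) \tag{5}$$
times two or more logarithms. The support-dependent bounds of [5], [6] also count the coarse block. Even the oracle-type bounds of [6], which assume random signs, involve $n\max_i\sum_{j\in\operatorname{supp}x}|V_{ij}|^2$. The related question of which rows to sample deterministically is treated in [7]. For ordinary sparsity and uniform sampling, one logarithm is known to suffice [8].

## III. New concepts

### A. Effective sparsity

**Definition 1.** *The effective sparsity for $l^1$ minimization is $s_*=s_2+\beta^2M_1$.*

If $v$ is $(\mathbf s,\mathbf M)$-sparse, then
$$\|Vv\|\le(\beta\sqrt{M_1}+\sqrt{s_2})\|v\|_\infty\le\sqrt{2s_*}\,\|v\|_\infty. \tag{6}$$
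Thus $2s_*$ bounds the relative sparsity of [2] in the second level. We shall see that (6) can be used without any accompanying condition of the form (5).

### B. Probes

To do better we eliminate $x_1$, as is done in partial sparse recovery [9]. Elimination can destroy incoherence, but the following weaker property survives.

**Definition 2.** *A probe of $f\in\mathbb C^d$ is a pair $(X,Xf)$, where $X$ is a random $d\times d$ matrix such that*
$$\mathbb EX=I,\qquad \mathbb E\,|((X-I)h)_j|^2\le\|h\|^2\quad\text{for all }h\in\mathbb C^d,\ j\in[d].$$

A probe of $f$ also gives $X(f-v)$ for any known $v$.

Two-level samples supply probes of $x_2$ whenever $\beta<1$. Put $A=V_2^*$ and $z=Vx$. The identity $x=U^*P_{N_1}Ux+V^*z$ gives $x_2=c+Az$, where $c$ is known from the first level. By (2),
$$A^*A=I-V_1V_1^*\succeq(1-\beta^2)I.$$
Hence $B=(A^*A)^{-1}A^*$ satisfies $BA=I$ and $\|B\|^2\le(1-\beta^2)^{-1}$.

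Let $\Gamma\subseteq[n]$ contain each $i$ independently with probability $q_i$, and define
$$D=\operatorname{diag}(q_i^{-1}1_{i\in\Gamma}),\qquad X=I+A(D-I)B. \tag{7}$$
Then $\mathbb EX=I$, and $Xx_2=Xc+ADz$ can be computed from $c$ and $z_\Gamma$. Moreover,
$$\mathbb E\,|((X-I)h)_j|^2=\sum_i(q_i^{-1}-1)|A_{ji}|^2|(Bh)_i|^2. \tag{8}$$
This is at most $\|h\|^2$ when $q_i=\mu'/(1-\beta^2)\le1$ for all $i$.

The effective measurement vectors here are the rows of $B$, and only the dual system $A$ has small entries. The anisotropic theory of [10] requires both systems to be incoherent. The use of a dual system to form estimates comes from oblique pursuits [11].

## IV. Main results

Throughout, $0<\epsilon<1$.

**Theorem 3.** *Let $U$ be any isometry and let $x$ be a fixed $(\mathbf s,\mathbf M)$-sparse vector. If*
$$m\gtrsim n\cdot\mu\cdot(s_2+\beta^2M_1)\cdot\log(N/\epsilon), \tag{9}$$
*then $x$ is the unique minimizer of (1) with probability exceeding $1-\epsilon$.*

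**Theorem 4.** *Let $U$ be any isometry with $\beta<1$, and suppose that*
$$m\gtrsim n\cdot\mu'\cdot\frac{s_2}{1-\beta^2}\cdot\log(2d/\epsilon). \tag{10}$$
*There is a randomized decoder which, for every fixed $x\in\mathbb C^N$, computes from $P_\Omega Ux$ a vector $\xi$ such that*
$$\|\xi-x\|\lesssim\frac{\sigma(x)}{\sqrt{1-\beta^2}}$$
*with probability at least $1-\epsilon$. In particular, it recovers an $(\mathbf s,\mathbf M)$-sparse $x$ exactly with this probability. The decoder is given $U,\Omega,M_1,N_1,s_2$ and $\epsilon$. Its expected running time, in exact arithmetic, is polynomial in $N$ and $\log(1/\epsilon)$.*

The next result gives matching lower bounds.

**Theorem 5.** *Let $n,\kappa,s\ge1$ be powers of two with $4\le\kappa s\le\sqrt n$. Let $0\le\beta<1$ and $\epsilon\le1/4$, and consider the inequality*
$$m\gtrsim\min\{n,\ \kappa s\log(n/\epsilon)\}. \tag{11}$$
*In each case below there is an isometry with $N_1=M_1$, $N=M_1+n$ and $\|V_1\|=\beta$ that has the stated properties.*

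*(i) Case $M_1\ge n/(1-\beta^2)$. Here $n\mu=n\mu'=\kappa(1-\beta^2)$. If some decoder recovers each $(\mathbf s,\mathbf M)$-sparse vector with $s_2=s$ with probability at least $1-\epsilon$, then (11) holds.*

*(ii) Case $\beta^2M_1>4s$. Here $n\mu=\kappa$. There is a vector with $x_2=0$ that minimizes (1) with probability at least $1-\epsilon$ only if (11) holds.*

Finally, weights do not give (10).

**Theorem 6.** *For every odd prime $n$ there is an isometry with $M_1=N_1=n$, $N=2n$, $\beta\le1/2$ and $\mu\le4/n$ that has the following property. Let $m<\sqrt n/32$, and fix weights $w_i\ge0$ that are positive for $i>M_1$. Then there is an $(\mathbf s,\mathbf M)$-sparse $x$ with $s_2=1$ which, with probability at least $1/3$, fails to minimize $\sum_iw_i|\xi_i|$ subject to $P_\Omega U\xi=P_\Omega Ux$.*

### A. Discussion

(i) Under (3) we have $s_*\le s_2+4/25$. Theorem 3 therefore contains the theorem of [1], and it replaces the product of logarithms in (4) by one logarithm.

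(ii) Theorem 4 has no counterpart of the term $\mu(V_1)M_1$ in (5), and it does not involve the coherence of $V_1$. For the isometry in Theorem 6 it needs $O(\log(N/\epsilon))$ random samples. No sharper analysis of weighted $l^1$ minimization, with weights as in that theorem, can yield such a bound.

(iii) In Theorem 5(i), the right side of (10) equals $\kappa s\log(2n/\epsilon)$. So, in that range, (10) is optimal in coherence, sparsity, $\beta$, dimension and failure probability simultaneously. When also $\log N\lesssim\log n$, both terms in (9) are optimal. For the first, use Theorem 5(i) with $\beta=0$. For the second, use Theorem 5(ii) with $s$ comparable to $\beta^2M_1$.

(iv) Theorem 4 covers data $P_\Omega(Ux+e)$ with $e\in\mathbb C^N$ fixed. Applying it to $x+U^*e$ replaces $\sigma(x)$ by $\sigma(x)+\|e\|$.

Unlike [3], [4], we do not claim that one draw of $\Omega$ serves all signals. The constants have not been optimized.

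## V. Proof of Theorem 3

A *Bernoulli set of rate $q$* contains each element of $[n]$ independently with probability $q$.

**Lemma 7.** *Suppose that $2Kqn\le m$. From $\Omega_2$ and independent randomness one can generate $K$ subsets of $\Omega_2$ such that every event concerning them has at most twice the probability it has for $K$ independent Bernoulli sets of rate $q$.*

*Proof.* Draw $K$ independent Bernoulli sets, and repeat until their union has at most $m$ elements. Each attempt succeeds with probability at least $1/2$, by Markov's inequality. Map the union into $\Omega_2$ by a uniformly random injection. As $\Omega_2$ is uniform, this has the same law as applying an independent uniform permutation of $[n]$. Such a permutation preserves the conditioned law of the sets. ∎

Put
$$\Delta=[M_1]\cup\operatorname{supp}x,\quad \Lambda=2s_*,\quad L=\lceil\log(8N/\epsilon)\rceil,\quad q=2^{14}\mu\Lambda .$$
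By (9) we may assume $16Lqn\le m$, so $q\le1$. Let $\Gamma_1,\dots,\Gamma_{8L}$ be independent Bernoulli sets of rate $q$. The next lemma is a variant of the golfing scheme of Gross [12] (see also [8]), with short steps and truncation.

**Lemma 8.** *Fix $w_0\in\mathbb C^n$ with $\|w_0\|\le\sqrt\Lambda$. With probability at least $1-2e^{-L}$, every $z$ that vanishes on $\bigcup_t\Gamma_t$ satisfies*
$$|\langle w_0,z\rangle|\le\tfrac14\|(V^*z)_{\Delta^c}\|_1+4^{-L}\sqrt\Lambda\,\|z\|. \tag{12}$$

*Proof.* Let $G=VP_\Delta V^*$. By (6), $\|Ge_i\|\le\sqrt{\mu\Lambda}$ for each $i$. Start with $w=w_0$ and $y=0\in\mathbb C^N$.

At step $t$, let $u$ be the nonnegative multiple of $w$ with norm $\min\{\|w\|,\sqrt\Lambda/L\}$. Write $u=u'+u''$, where $u''$ consists of the entries of modulus greater than $32\sqrt{\mu\Lambda}\|u\|$. Then $\|u''\|_1\le\|u\|/(32\sqrt{\mu\Lambda})$, so
$$\|Gu''\|\le\frac{\|u\|}{32},\qquad\|V^*u''\|_\infty\le\frac{\|u\|}{32\sqrt\Lambda}. \tag{13}$$
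Put $\zeta=u'-q^{-1}P_{\Gamma_t}u'$. Accept the step if $\|G\zeta\|\le\|u\|/4$, and in that case update
$$w\leftarrow w-u+G(\zeta+u''),\qquad y\leftarrow y+V^*(\zeta+u'').$$
For $z$ as in the statement, $\langle u,z\rangle=\langle\zeta+u'',z\rangle=\langle V^*(\zeta+u''),V^*z\rangle$. The updates therefore preserve the identity
$$\langle w_0,z\rangle=\langle y_{\Delta^c},V^*z\rangle+\langle w,z\rangle. \tag{14}$$

*The size of $w$.* Given the past, the entries of $\zeta$ are independent and centred. Hence
$$\mathbb E\|G\zeta\|^2\le\mu\Lambda\|u\|^2/q=2^{-14}\|u\|^2,$$
and each step is accepted with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, at least $4L$ steps are accepted, except with probability $e^{-L}$.

An accepted step decreases $\|w\|$ by at least $\|u\|/2$. After $2L$ such steps $\|w\|\le\sqrt\Lambda/L$, and each later one at least halves $\|w\|$. Thus finally $\|w\|\le4^{-L}\sqrt\Lambda$.

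*The size of $y$.* The norms $\|u\|$ of the accepted steps sum to at most $2\sqrt\Lambda$. By (13), the terms $V^*u''$ contribute at most $1/16$ to $\|y\|_\infty$.

Fix $j\in[N]$ and $\omega\in\{\pm1,\pm\mathrm i\}$, and let $Y_t=\operatorname{Re}(\omega(V^*\zeta)_j)$ at step $t$. Given the past, $Y_t$ is a sum of independent centred terms. Each is bounded by $32\mu\sqrt\Lambda\|u\|/q\le2^{-9}/L$, and their total variance is at most $\mu\|u\|^2/q\le2^{-14}/L^2$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$\mathbb E\big[\exp(80LY_t1_{\rm accept})\mid\text{past}\big]\le1+\exp(6400\cdot2^{-14})\le e .$$
The sum of the accepted $Y_t$ therefore exceeds $1/8$ with probability at most $e^{8L-10L}$. A union bound over $j$ and $\omega$ costs $4Ne^{-2L}\le e^{-L}$. Outside this event, $\|y\|_\infty\le1/16+\sqrt2/8<1/4$. Now (14) gives (12). ∎

*Proof of Theorem 3.* Apply Lemma 8 to $V\operatorname{sgn}(x)$, which is allowed by (6), and to the $n$ vectors $\sqrt\Lambda e_i$. By Lemma 7, all the resulting inequalities hold for every $z$ vanishing on $\Omega_2$, except with probability $4Ne^{-L}<\epsilon$.

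Take such a $z\ne0$, and put $h=V^*z$ and $a=\|h_{\Delta^c}\|_1$. The inequalities for $\sqrt\Lambda e_i$ give
$$\sqrt\Lambda\|z\|\le\sqrt n\,\big(a/4+4^{-L}\sqrt\Lambda\|z\|\big).$$
Since $4^{-L}\sqrt n\le1/2$, we obtain $\sqrt\Lambda\|z\|\le\sqrt n\,a/2$. In particular $a>0$. The remaining inequality now gives $|\langle\operatorname{sgn}(x),h\rangle|\le a/2$. Hence
$$\|x+h\|_1\ge\|x\|_1-|\langle\operatorname{sgn}(x),h\rangle|+a>\|x\|_1 .$$
By (2), $x$ is the unique minimizer. ∎

## VI. Proof of Theorem 4

**Proposition 9.** *Let $f\in\mathbb C^d$ be fixed, and let $\sigma$ be its Euclidean distance to the $s_2$-sparse vectors. From $O(s_2\log(2d/\epsilon))$ independent, identically distributed probes one can compute, in polynomial time, a vector within $O(\sigma)$ of $f$ with probability at least $1-\epsilon$.*

*Proof of Theorem 4, given Proposition 9.* Put $q=\mu'/(1-\beta^2)$, and let $K$ be the number of probes needed for failure probability $\epsilon/2$. Condition (10) gives $2Kqn\le m$, and in particular $q\le1$. Generate sets by Lemma 7 and form the probes (7). With probability at least $1-\epsilon$, Proposition 9 yields $\xi_2$ with $\|\xi_2-x_2\|\lesssim\sigma(x)$.

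Write the first $N_1$ rows of $U$ as $(W_1\ W_2)$. Then $W_1^*W_1=I-V_1^*V_1\succeq(1-\beta^2)I$. The vector $\xi_1=W_1^\dagger(W_1x_1+W_2x_2-W_2\xi_2)$ is computable from the first level, and
$$\|\xi_1-x_1\|\le(1-\beta^2)^{-1/2}\|\xi_2-x_2\|.\qquad∎$$

The rest of this section proves Proposition 9. Using $s_2\log d$ new probes for each halving of the error would be too expensive, and would not give exact recovery. We reuse probes by limiting the number of residuals on which they can be called. Nakos, Song and Wang [13] combined this principle with median estimates for the sparse Fourier transform, and it also underlies [14]. The procedure below additionally keeps the total cost of locating the support at $O(s_2\log(2d/\epsilon))$.

Order the indices by decreasing $|f_j|$, and let $T_k$ consist of the first $k$. Put $s=\min\{2s_2,d\}$, $S=T_s$ and $\nu=\sqrt2\sigma$. Call $g$ *admissible* if $g=f$ outside $S$. Every admissible $g$ satisfies
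$$\|g_{S^c}\|\le\nu,\qquad\|g_{S^c}\|_\infty\le\nu/\sqrt s. \tag{15}$$
The algorithm does not know $S$ or $\nu$. We use the norms $\|h\|_{(k)}=\max_{|T|\le k}\|h_T\|$, and put $\ell(\delta)=\lceil8\log(2d/\delta)\rceil$ for $0<\delta\le1/2$.

### A. Estimation and selection

**Lemma 10.** *(i) For fixed $h$ and $0<\theta\le1$, at most $9\theta^{-2}\ell(\delta)$ probes of $h$ give an estimate $\hat h$ such that $\|\hat h-h\|_\infty\le\theta\|h\|$ with probability at least $1-\delta$.*

*(ii) Fix an admissible $g$ and $2s$-sparse vectors $v_1,\dots,v_K$. Using $O(s\,\ell(\delta/K))$ probes of $g$, one can select a member $v$ of this list such that, with probability at least $1-\delta$,*
$$\|g-v\|\le3\min_k\|g-v_k\|+2\nu .$$

*Proof.* (i) Average $Xh$ over each of $\ell(\delta)$ blocks of $\lceil8\theta^{-2}\rceil$ probes. Take coordinatewise medians of the real and imaginary parts. By Chebyshev's inequality, a given real or imaginary part of a block average errs by more than $\theta\|h\|/\sqrt2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\ell(\delta)/8}$. Sum over the $2d$ parts.

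(ii) Apply (i) to each $h_k=g-v_k$, using the same probes, with $\theta=1/(2\sqrt{3s})$ and failure probability $\delta/K$. By (15), $\|h_k\|\le\|h_k\|_{(3s)}+\nu$. Hence
$$\tfrac12\|h_k\|-\nu\le\|\hat h_k\|_{(3s)}\le\tfrac32\|h_k\| .$$
Select the index that minimizes the middle term. ∎

### B. Recovery to a prescribed relative accuracy

**Lemma 11.** *Let $0<\eta,\delta\le1/2$. There is a procedure that uses $O(s\log(2d/(\eta\delta)))$ probes of $g$ and returns an $s$-sparse vector $\hat g$. For each fixed admissible $g$, with probability at least $1-4\delta$,*
$$\|g-\hat g\|\le302\nu+3\eta\|g\| .$$

*Proof.* Let $R=2\lceil\log_2(60\sqrt s/(\eta\sqrt\delta))\rceil$. Reserve a *control batch* of probes for Lemma 10(i), with $\theta=1/(100\sqrt s)$ and failure probability $6^{-R}\delta$. Its size is $O(s(R+\ell(\delta)))$. All other probes are called *fresh* and are used once. Suppose for now that their supply is unlimited.

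*The procedure.* The state is a triple $(T,v,\tau)$, initially $(\emptyset,0,\infty)$. The vector $v$ is always supported in $T$. Write $h=g-v$. In each of $R$ rounds, compute $\hat h$ from the control batch and put
$$a=\|\hat h\|_{(s)},\qquad b=\|\hat h_{T^c}\|_{(s)} .$$
Let $\lambda$ be the integer power of two in $[2a,4a)$. Then make one of two moves.

- *Refine*, if $b\le a/4$. Let $\bar X$ be the mean of $9s$ fresh probe matrices, and set $v\leftarrow v+P_T\bar Xh$.
- *Search*, if $b>a/4$. Set $\tau\leftarrow\min\{\tau,\lambda\}/2$. Estimate $h$ from fresh probes by Lemma 10(i), with $\theta=\tau/(4\lambda)$ and failure probability $\delta/R$. Add to $T$ every index whose estimate has modulus at least $\tau/2$.

Stop early if $a=0$ or $|T|>s$. Finally, choose $\hat g$ among all the iterates $v$ by Lemma 10(ii), using separate probes.

*The control batch can be reused.* Call a state *live* if $T\subseteq S$ and $\|h\|>\max\{100\nu,\eta\|g\|\}$. The *instruction* of a round is the pair consisting of $\lambda$ and the move. Call it *valid* if $\|h\|\le\lambda\le5\|h\|$ and
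$$\|h_{T^c}\|\le\|h\|/3\ \text{ for a refinement},\qquad\|h_{T^c}\|\ge\|h\|/5\ \text{ for a search}.$$
Suppose that the state is live and the control estimate is accurate. By (15), $a$ and $b$ are then within $\|h\|/50$ of $\|h\|$ and $\|h_{T^c}\|$, respectively. So $a>0$ and the instruction is valid.

Each state has at most six valid instructions. Condition on the fresh probes. At most $6^R$ states can be reached by fewer than $R$ valid instructions, and this collection does not depend on the control batch. With probability at least $1-\delta$, the control estimate is accurate at all of them.

Call a round *regular* if it and all earlier rounds start from live states and have valid instructions. On the event just described, the rounds are regular until a state that is not live is reached.

*Two further events.* Now condition on the control batch instead. The regularity of a round, and the number of probes it uses, are determined before its fresh probes are drawn. With probability at least $1-\delta$, every regular search therefore estimates each entry of $h$ to within $\tau/4$.

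A regular refinement replaces $h$ by $h_{T^c}-P_T(\bar X-I)h$. The conditional expected squared norm of this vector is at most $\|h\|^2/9+\|h\|^2/9\le\|h\|^2/4$. A search leaves $h$ unchanged. If $k$ counts the refinements so far, then $4^k\|h\|^2$, stopped before the first irregular round, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$,
$$\|h\|\le2^{-k}\delta^{-1/2}\|g\| \tag{16}$$
after every regular round. Assume from now on that all three events hold.

*Searches add only indices of $S$.* We show that regular rounds preserve the properties $T\subseteq S$ and $\|g_{T^c}\|_\infty\le\tau$. Refinements do not affect them. Consider a search, with $\tau$ already updated and $T$ not yet enlarged.

Since $h=g$ outside $T$ and $\|h\|\le\lambda$, we have $\|g_{T^c}\|_\infty\le2\tau$. Also, $\|g_{S\setminus T}\|\ge\|h\|/5-\nu\ge\|h\|/6$. Therefore
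$$\|h\|^2\le36\sum_{j\in S,\ |g_j|\le2\tau}|g_j|^2\le144\,s\tau^2. \tag{17}$$
A newly added index has $|g_j|\ge\tau/4\ge\|h\|/(48\sqrt s)>\nu/\sqrt s$, so it lies in $S$ by (15). An index left outside $T$ has $|g_j|\le3\tau/4$. Both properties are preserved.

*The total cost.* A regular search uses $O(\ell(\delta/R)\|h\|^2/\tau^2)$ probes. The thresholds $\tau$ are distinct powers of two, so (17) gives
$$\sum_{\text{regular searches}}\frac{\|h\|^2}{\tau^2}\le36\sum_{j\in S}\ \sum_{\tau\ge|g_j|/2}\frac{|g_j|^2}{\tau^2}\le36\cdot\frac{16}{3}\,s .$$
The regular rounds thus use $O(s\,\ell(\delta/R)+sR)$ fresh probes in total. We limit the supply to this number, and stop the rounds if it runs out. On our three events, this does not interrupt a regular round.

*Progress.* Suppose that every state, including the last, is live. Then all $R$ rounds are regular. If at least $R/2$ of them are refinements, (16) gives $\|h\|\le\eta\|g\|$, a contradiction.

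Otherwise at least $R/2$ are searches. The first round is a search, because $T=\emptyset$, and it has $\lambda\le5\|g\|$. So the last search has $\tau\le5\cdot2^{-R/2}\|g\|$, and (17) again gives $\|h\|\le\eta\|g\|$.

Hence there is a first state that is not live. It has $T\subseteq S$, so its iterate satisfies $\|g-v\|\le\max\{100\nu,\eta\|g\|\}$. Lemma 10(ii) completes the proof. ∎

### C. Removing the relative error

**Lemma 12.** *From one batch of $O(s\log(2s/\delta))$ probes of $f$ one can compute, for any $T$ with $|T|\le s$, a vector $v^T$ supported in $T$. For each fixed $T$, with probability at least $1-2\delta$,*
$$\|f-v^T\|\le3\delta^{-1/2}\|f_{T^c}\| .$$

*Proof.* Let $R'=\lceil\log_4(4s/\delta)\rceil$, and let $\bar X_1,\dots,\bar X_{R'}$ be independent means of $4s$ probe matrices each. For $p\in\mathbb C^d$ define
$$u_0=0,\qquad u_t=u_{t-1}+P_T\bar X_t(p-u_{t-1}),\qquad\mathcal Lp=u_{R'} .$$
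The linear map $\mathcal L$ and the vector $\mathcal Lf$ can both be computed. The errors $r_t=p_T-u_t$ satisfy $r_t=P_T(I-\bar X_t)(p_{T^c}+r_{t-1})$. Thus $\mathbb E\|r_t\|^2\le\frac14(\|p_{T^c}\|^2+\mathbb E\|r_{t-1}\|^2)$, and
$$\mathbb E\|p_T-\mathcal Lp\|^2\le4^{-R'}\|p_T\|^2+\tfrac13\|p_{T^c}\|^2 .$$
Summing over $p=e_j$, $j\in T$, bounds the expected squared Frobenius norm of $(I-\mathcal L)P_T$ by $\delta/4$. We also take $p=f_{T^c}$. By Markov's inequality, with probability at least $1-2\delta$,
$$\|(I-\mathcal L)P_T\|\le\tfrac12,\qquad\|\mathcal Lf_{T^c}\|\le\delta^{-1/2}\|f_{T^c}\| .$$
Let $v^T$ be the solution of $\mathcal Lv=\mathcal Lf$ supported in $T$, or zero if there is no unique solution. On the above event the solution is unique, and $\mathcal L(v^T-f_T)=\mathcal Lf_{T^c}$ gives $\|v^T-f_T\|\le2\delta^{-1/2}\|f_{T^c}\|$. ∎

*Proof of Proposition 9.* Set
$$\delta=\frac{\epsilon}{7(s+1)},\qquad\rho=\frac1{8s},\qquad\eta=\frac{\rho\sqrt\delta}{915\sqrt d}.$$
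Reserve three independent batches, for Lemmas 12, 11 and 10(ii). Their total size is $O(s\log(2d/\epsilon))$. Start with $T=\emptyset$, and repeat the following pass at most $s+1$ times, always with the same first two batches.

1. Compute $v^T$, and apply Lemma 11 to $g=f-v^T$. Record the candidate $v^T+\hat g$.
2. List the moduli of the entries of $\hat g$ outside $T$ as $b_1\ge b_2\ge\cdots$, padded with zeros. Choose $i\le s$ maximizing $b_i-b_{i+1}$, and add the corresponding first $i$ indices to $T$.

Stop early if $b_1=0$ or $|T|>s$. Then select among the candidates by Lemma 10(ii). All these steps take polynomial time.

The vectors $f-v^{T_k}$, $0\le k\le s$, are admissible and independent of the second batch. Except with probability $6(s+1)\delta$, the conclusions of Lemmas 11 and 12 therefore hold for all these $s+1$ sets. Assume this, and consider a pass with $T=T_k$.

If $\eta\|g\|\le\nu$, the candidate is within $305\nu$ of $f$.

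Otherwise $g\ne0$, so $\phi=\|f_{T^c}\|_\infty$ is positive by Lemma 12. Moreover,
$$\max\{\nu,\|g-\hat g\|\}\le305\eta\|g\|\le915\,\eta\sqrt{d/\delta}\;\phi=\rho\phi .$$
Since $g=f$ outside $T$, we have $b_1\ge7\phi/8$. Since $\hat g$ is $s$-sparse, $b_{s+1}=0$. The largest gap is thus at least $7\rho\phi$. Every added index consequently has larger $|f_j|$ than every index left outside. It also has $|f_j|\ge6\rho\phi>\nu$, so it lies in $S$. The new set is therefore $T_{k'}$ for some $k<k'\le s$.

The second alternative can occur at most $s$ times in a row. So some candidate is within $305\nu$ of $f$. Except with a further probability $\delta$, the selected candidate is within $917\nu$. ∎

## VII. Proofs of the lower bounds

It suffices to construct $V$ with orthonormal rows, and to complete it to an isometry in any way. The first proof uses Walsh analogues of the Dirac combs in [15].

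*Proof of Theorem 5.* Put $\alpha=\sqrt{1-\beta^2}$ and $n'=n/\kappa$. Let $H$ be block diagonal, with $\kappa$ copies of the symmetric orthogonal Walsh–Hadamard matrix of order $n'$. Then $\mu(H)=\kappa/n$.

Identify the indices of the first block with a vector space over $\mathbb F_2$. Fix a subspace $J$ of size $n/(\kappa s)$, so that $\sqrt n\le|J|\le n/4$. Extend the characters $\chi$ of $J$ by zero to $[n]$. Each $H\chi$ has $s$ nonzero entries, and $\|H\chi\|_1=\sqrt{s|J|}$.

Let $\mathcal E$ be the event $|\Omega_2\cap J|<\log_2|J|$. On $\mathcal E$ the set $\Omega_2\cap J$ does not span $J$, so some nontrivial character $\chi_0$ equals $1$ on it.

We claim that $\mathbb P(\mathcal E)\le2\epsilon$ implies (11). We may assume $m\le n/4$. The mean of $|\Omega_2\cap J|$ is $\bar m=m/(\kappa s)$. Since $\mathbb P(\mathcal E^c)\ge1/2$, Markov's inequality gives $\bar m\ge\frac14\log_2n$. Also,
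$$2\epsilon\ge\mathbb P(\Omega_2\cap J=\emptyset)=\prod_{i=0}^{|J|-1}\Big(1-\frac m{n-i}\Big)\ge\Big(1-\frac{4m}{3n}\Big)^{|J|}\ge e^{-2\bar m}.$$
Together these give $\bar m\gtrsim\log(n/\epsilon)$, which proves the claim.

(i) Let $W$ consist of $n$ rows of the unitary Fourier matrix of order $M_1$, and put $V=(\beta W\ \ \alpha H)$. Since $\beta^2/M_1\le\alpha^2/n$, the coherences are as stated. The vector $x=V^*\chi$ has $s$ nonzero fine coefficients, and $Ux=(0,\chi)$.

Choose the character $\chi$ uniformly at random. On $\mathcal E$, the characters $\chi$ and $\chi\chi_0$ give the same data. Any decoder thus has average failure probability at least $\mathbb P(\mathcal E)/2$. Hence $\mathbb P(\mathcal E)\le2\epsilon$.

(ii) Let $u=|J|^{-1/2}1_J$ and $v=M_1^{-1/2}(1,\dots,1)^\top$. Put
$$V=\big(\beta uv^*\quad(I-(1-\alpha)uu^*)H\big).$$
Then $VV^*=I$, $\|V_1\|=\beta$ and $\mu(V_1)=\beta^2/(|J|M_1)\le\kappa/n$. On $J$, each column of $H$ is constant or has mean zero. Each entry of $V_2$ is therefore $H_{ij}$ or $\alpha H_{ij}$, and rows outside $J$ are unchanged. So $n\mu=\kappa$.

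Take $x=(v,0)$. On $\mathcal E$ the vector $z=\chi_0-1_J$ vanishes on $\Omega_2$, and
$$h=V^*z=\big(-\beta\sqrt{|J|}\,v,\ H(\chi_0-\alpha1_J)\big)$$
lies in the kernel. For small $t>0$,
$$\|x+th\|_1-\|x\|_1\le t\sqrt{|J|}\,\big(2\sqrt s-\beta\sqrt{M_1}\big)<0 .$$
Thus $x$ is not a minimizer on $\mathcal E$, and so $\mathbb P(\mathcal E)\le\epsilon$. ∎

Lecué and Mendelson [16] showed that spikes in the measurement vectors can defeat $l^1$ minimization. In the next construction $V$ has no large entries, but spikes appear once the coarse block is eliminated.

*Proof of Theorem 6.* Let $F$ be the unitary Fourier matrix on $\mathbb Z_n$, let $\theta=1/16$, and put
$$Q=F^*\operatorname{diag}\big(e^{2\pi\mathrm i\omega^2/n}\big)_{\omega\in\mathbb Z_n}F,\qquad A=(1-\theta)(Q+\theta I)^{-1}.$$
By the quadratic Gauss sum, every entry of $Q^k$ has modulus $n^{-1/2}$ when $n\nmid k$. The expansion $A=(1-\theta)\sum_{k\ge0}(-\theta)^kQ^{-k-1}$ gives
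$$|A_{ij}|\le n^{-1/2}+\theta^{n-1}\le2n^{-1/2}.$$
Write $A=F^*\operatorname{diag}(a_\omega)F$, so that $15/17\le|a_\omega|\le1$. The matrix
$$V=\big(F^*\operatorname{diag}(\sqrt{1-|a_\omega|^2})\quad A^*\big)$$
has orthonormal rows, $\beta\le8/17$ and $\mu\le4/n$. Index both its rows and its fine columns by $\mathbb Z_n$. By (2), every $h_2$ with $P_{\Omega_2}(Q+\theta I)h_2=0$ is the fine part of a kernel vector $h=(h_1,h_2)$.

Let $j$ be a fine index of largest weight, and suppose that $j\notin\Omega_2$. The matrix $P_{\Omega_2}QP_{\Omega_2}$ has $l^1$ operator norm at most $m/\sqrt n<\theta/2$. So there is a vector $c$ supported in $\Omega_2$ with
$$P_{\Omega_2}(Q+\theta I)c=P_{\Omega_2}Qe_j,\qquad\|c\|_1\le\frac{m/\sqrt n}{\theta-m/\sqrt n}<1 .$$
Take $h_2=c-e_j$, and let $x^\pm=(\pm(1,\dots,1),\,e_j)$.

Consider the one-sided derivative of the weighted objective at $x^\pm$ in the direction $h$. Its fine part is negative, because $\|c\|_1<1$ and $j$ has the largest fine weight. Its coarse part is $\pm\operatorname{Re}\sum_{i\le M_1}w_i(h_1)_i$. So at least one of $x^\pm$ is not a minimizer. These two vectors do not depend on $\Omega_2$, and hence one of them fails with probability at least $(1-m/n)/2\ge1/3$. ∎

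## VIII. Multilevel sampling and Haar wavelets

Theorem 4 extends to several sampling levels. Divide the rows of $V$ into levels $k=2,\dots,r$ of sizes $n_k$. Let $\mu'_k$ be the coherence of the corresponding rows of $V_2$. Draw a uniformly random set of $m_k$ rows from each level, independently.

**Corollary 13.** *Let $\beta<1$. The conclusion of Theorem 4 holds if each of these levels is fully sampled or satisfies*
$$m_k\gtrsim n_k\cdot\mu'_k\cdot\frac{s_2}{1-\beta^2}\cdot\big(r+\log(2d/\epsilon)\big).$$

*Proof.* In (7), take $q_i=1$ on fully sampled levels and $q_i=\mu'_k/(1-\beta^2)$ on any other level $k$. By (8), this gives a probe. Apply the construction of Lemma 7 independently in each subsampled level. This multiplies probabilities by at most $2^r$, so it suffices to use Proposition 9 with failure probability $2^{-r}\epsilon$. ∎

As an example, let $U$ map discrete Haar coefficients to discrete Fourier coefficients. Let $M_1\le N_1\le N/2$ and $N$ be powers of two with $M_1\ge2$, and let the first level consist of the frequencies $-N_1/2<\omega\le N_1/2$.

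The first $M_1$ Haar vectors span the signals that are constant on $M_1$ equal blocks. Let such a signal have coefficient vector $c$ with respect to the normalized block indicators, and let $\hat c$ be the unitary Fourier transform of $c$. Summing a geometric series shows that its Fourier coefficient at $\omega$ has modulus
$$|\hat c(\omega\bmod M_1)|\cdot\frac{M_1|\sin(\pi\omega/M_1)|}{N|\sin(\pi\omega/N)|},$$
where the fraction is read as $1$ at $\omega=0$.

Take $\hat c$ concentrated at $M_1/2$. The next dyadic band contains $N_1/M_1$ frequencies in this residue class, and the fraction is at least $M_1/(\pi N_1)$ at each. So $\beta^2\ge M_1/(\pi^2N_1)$, and condition (3) forces $N_1\gtrsim M_1^2$.

On the other hand, the fraction is at least $2/\pi$ for $|\omega|\le M_1/2$. The choice $N_1=M_1$ therefore already gives $1-\beta^2\ge4/\pi^2$. The dyadic frequency bands satisfy $n_k\mu'_k\lesssim1$ [17, Lemma 1]. By Corollary 13, a total of
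$$M_1+O\big(s_2\log(N/M_1)\log(N/\epsilon)\big)$$
Fourier samples recovers any fixed signal with $M_1$ arbitrary coarse and $s_2$ nonzero fine Haar coefficients, with probability at least $1-\epsilon$. Each coarse coefficient costs exactly one sample. A uniform statement with this feature appears in [3, Corollary 3.4], under the assumption that the sparsity allowed at the next scale is at least $M_1$. No relation between $M_1$ and $s_2$ is needed here.

## References

[1] B. Adcock, A. C. Hansen, C. Poon, and B. Roman, "Breaking the coherence barrier: asymptotic incoherence and asymptotic sparsity in compressed sensing," in *Proc. SampTA*, 2013.

[2] B. Adcock, A. C. Hansen, C. Poon, and B. Roman, "Breaking the coherence barrier: a new theory for compressed sensing," *Forum Math. Sigma*, vol. 5, e4, 2017.

[3] C. Li and B. Adcock, "Compressed sensing with local structure: uniform recovery guarantees for the sparsity in levels class," arXiv:1601.01988.

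[4] B. Adcock, V. Antun, and A. C. Hansen, "Uniform recovery in infinite-dimensional compressed sensing and applications to structured binary sampling," arXiv:1905.00126.

[5] C. Boyer, J. Bigot, and P. Weiss, "Compressed sensing with structured sparsity and structured acquisition," arXiv:1505.01619.

[6] B. Adcock, C. Boyer, and S. Brugiapaglia, "On oracle-type local recovery guarantees in compressed sensing," arXiv:1806.03789.

[7] Y. Plan, M. S. Scott, and O. Yilmaz, "Partially deterministic sampling for compressed sensing with denoising guarantees," arXiv:2604.04802.

[8] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, no. 11, pp. 7235–7254, 2011.

[9] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, "On partial sparse recovery," preprint, 2013.

[10] R. Kueng and D. Gross, "RIPless compressed sensing from anisotropic measurements," arXiv:1205.1423.

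[11] K. Lee, Y. Bresler, and M. Junge, "Oblique pursuits for compressed sensing," arXiv:1207.2681.

[12] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inform. Theory*, vol. 57, no. 3, pp. 1548–1566, 2011.

[13] V. Nakos, Z. Song, and Z. Wang, "(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless," arXiv:1909.11123.

[14] A. Blum and M. Hardt, "The Ladder: a reliable leaderboard for machine learning competitions," in *Proc. ICML*, 2015.

[15] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inform. Theory*, vol. 52, no. 2, pp. 489–509, 2006.

[16] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," arXiv:1401.2188.

[17] B. Adcock, A. C. Hansen, and B. Roman, "A note on compressed sensing of structured sparse wavelet coefficients from subsampled Fourier measurements," arXiv:1403.6541.
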